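\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Critical length of a reverberating sequence in a random neural network with uniformly distributed delays}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An inhibitory network of threshold neurons with delays uniformly distributed over $1,\dots,m$ has been predicted to repeat firing sequences of length $m+1$ in its mean activity.
We ask how long a sequence $n$ neurons can sustain.
The network is noiseless and unstimulated, and its weights are independent Gaussian variables with fixed mean $\bar w<0$ and variance $\sigma_w^2>0$.
For $n\to\infty$ with odd $m$ of order $\sqrt n$, we prove a sharp transition at $m_c=\sqrt{2n/\pi}\,|\bar w|/\sqrt{\bar w^2+\sigma_w^2}$.
Below $m_c$, a random balanced sequence presented at a suitable amplitude is reproduced with vanishing mean square error for any fixed number of cycles.
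Above $m_c$ the sequence fades, the limiting mean square activity in the $k$th cycle being $O(k^{-1/2})$.
No strength of inhibition raises $m_c$ beyond $\sqrt{2n/\pi}$.
The proof derives the macroscopic state equation over order $\sqrt n$ steps, without assuming that neuronal states are independent of weights and delays.
\end{abstract}

\maketitle

\section{Introduction}

A model neural network can repeat a temporal sequence by two mechanisms:
(1) The sequence is written into the synaptic weights by a learning rule;
(2) The weights are unrelated to the sequence, which circulates in the transmission lines as one of many coexisting orbits.
The capacity of the first mechanism has long been studied \cite{Herz91,During98}.
The second is known in single delayed loops \cite{Foss96}, and Omi and Shinomoto found it in the mean activity of a random inhibitory network with delays distributed uniformly over $1,\dots,m$ \cite{Omi07}.

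In the limit of strong inhibition, their macroscopic equation repeats sequences of length $m+1$ for every $m$.
A network of $n$ neurons, however, has only about $n/m$ lines of each delay entering a neuron, and these numbers fluctuate.
Stronger inhibition amplifies this fluctuation together with the signal.
We therefore ask how long a sequence a network of a given size can sustain.

The macroscopic equation rests on the assumption that neuronal states are independent of weights and delays, which was left open in Ref.~\cite{Omi07}.
Without delays, the problem goes back to Rozono\'er and Amari \cite{Rozonoer69,Amari71,Amari77}.
Mean-field limits on bounded time intervals have since been proved for Gaussian weights \cite{BenArous95,Moynot02}, with bounded delays \cite{Cabana13}, and for non-Gaussian weights with thermal noise \cite{Dembo21}.
For iterations with regular nonlinearities, a growing number of steps has been reached: a power of $n$ for certain algorithms with Gaussian matrices \cite{Li22}, and a power of $\log n$ for more general matrices \cite{Han24}.
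These results do not apply to our question.
A single cycle lasts for order $\sqrt n$ steps, the response is discontinuous and noiseless, and the non-Gaussian fluctuation due to the delays is of the same order as that due to the weights.

We prove that, for Gaussian weights and $m$ of order $\sqrt n$, a random balanced sequence reverberates below an explicit critical length and fades above it, the limit $n\to\infty$ being taken at a fixed number of cycles.
The critical value can be guessed from the formulas of Ref.~\cite{Omi07} by retaining a variance term that is dropped there for simplicity.
Our contribution is the proof that the microscopic network undergoes this transition.
In place of independence, we show that feedback can increase the probability of an event concerning one neuron by a factor of at most $\exp(Cn^{1/4})$, apart from a negligible exception.

Section II defines the network and states the result.
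Section III treats the nonlinear stability of the macroscopic equation, and section IV derives that equation from the microscopic dynamics.
Section V discusses the scope of the result.
Three probabilistic estimates are proved in the appendices.

\section{The network and its critical sequence length}

We take the network of Ref.~\cite{Omi07} without external stimuli or self-connections:
\begin{equation}
x_i(t)=\sgn\, v_i(t),\qquad
v_i(t)=\frac1{\sqrt n}\sum_{j\ne i}w_{i,j}\,x_j(t-d_{i,j}),\qquad t\ge1 .
\label{micro}
\end{equation}
The weights are Gaussian with mean $\bar w<0$ and variance $\sigma_w^2>0$, neither depending on $n$.
The delays are uniform on $\{1,\dots,m\}$.
All are drawn independently, once and for all.
Since the scale of the weights is irrelevant, we normalize their mean to $-r$ and their variance to $\sigma^2=1-r^2$, where $r=|\bar w|/\sqrt{\bar w^2+\sigma_w^2}$.
Almost surely no input $v_i(t)$ vanishes.
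The mean activity is $X(t)=n^{-1}\sum_ix_i(t)$.

Let $N=m+1$ be even.
The sequence $\xi_t=\pm1$ is chosen uniformly among the $N$-periodic sequences that are balanced, $\xi_1+\dots+\xi_N=0$.
It is presented with amplitude $A\in(0,1)$: given $\xi$, the initial states $x_i(t)=\pm1$, $-m<t\le0$, are independent with mean $A\xi_t$.
The sequence and the initial states are independent of the weights and delays.

Suppose for a moment that the trajectories $x_{-i}$ of all neurons other than $i$ are prescribed, and that the lines entering $i$ are drawn anew.
We call probabilities computed in this way \emph{fresh}.
The fresh mean and variance of $v_i(t)$ are
\begin{equation}
\mu^{(i)}_t=-\frac r{\sqrt n}\sum_{j\ne i}\bar x_j(t),\qquad
\frac1n\sum_{j\ne i}\bigl(1-r^2\bar x_j(t)^2\bigr),
\label{fresh}
\end{equation}
where $\bar x_j(t)=m^{-1}\sum_{d=1}^mx_j(t-d)$.
The mean lies within $n^{-1/2}$ of
\[
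\mu_t=-aU(t),\qquad U(t)=\sum_{d=1}^mX(t-d),\qquad a=\frac{r\sqrt n}{m}.
\]
If the individual time averages $\bar x_j$ are small, the variance is close to $1$.
This suggests the macroscopic state equation
\begin{equation}
Y(t)=-f(V(t)),\qquad V(t)=\sum_{d=1}^mY(t-d),
\label{macro}
\end{equation}
with $Y(t)=A\xi_t$ for $t\le0$, where $f(u)=F(au)$ and $F(u)=\sqrt{2/\pi}\int_0^ue^{-z^2/2}dz$.
Its gain is $f'(0)=m_c/m$, with
\begin{equation}
m_c=\sqrt{\frac{2n}{\pi}}\;\frac{|\bar w|}{\sqrt{\bar w^2+\sigma_w^2}} .
\end{equation}

We prove the following.
{\it Let $n\to\infty$ with $m/m_c\to\gamma\in(0,\infty)$, $\gamma\ne1$, and let $I_k=((k-1)N,kN]$ be the $k$th cycle.

[Reverberating region]: Let $\gamma<1$, and let $A$ be the positive solution of $A=f(A)$. Then, for every fixed $k\ge1$,}
\begin{equation}
\lim_{n\to\infty}\E\,\frac1N\sum_{t\in I_k}\bigl(X(t)-A\xi_t\bigr)^2=0 .
\label{main1}
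\end{equation}

{\it [Fading region]: Let $\gamma>1$, and fix any $A\in(0,1)$. Then there is a constant $C$ such that, for every fixed $k\ge1$,}
\begin{equation}
\limsup_{n\to\infty}\E\,\frac1N\sum_{t\in I_k}X(t)^2\le\frac C{\sqrt k}.
\label{main2}
\end{equation}

For the proof, fix a number $K$ of cycles and put $M=(K+3)N$, which is of order $\sqrt n$.
We take $n$ large throughout.
Positive constants $C,c$ may depend on $r,\gamma,K$ and, when $\gamma>1$, on $A$.
Further dependence is indicated.
For random quantities, $o(1)$ means convergence to zero in probability.

\section{Nonlinear stability analysis of the macroscopic state equation}

The failure of $X$ to satisfy Eq.~(\ref{macro}) is measured by the residual
\[
e(t)=X(t)-F(\mu_t)=X(t)+f(U(t)).
\]
We show that in both regions $|Y(t)|\le1-c$, and that for $\tau\le M$
\begin{equation}
\sum_{t=1}^\tau\bigl(X(t)-Y(t)\bigr)^2\le C\Bigl(E_0+\sum_{t=1}^\tau e(t)^2\Bigr).
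\label{stable}
\end{equation}
Here $E_0=\sum_{-m<t\le0}(X(t)-Y(t))^2+(U(1)-V(1))^2$, whose expectation is $O(m/n)$.
We also show that, for fixed numbers $|\phi_t|\le1$ supported on at most $2m$ consecutive times $t>-m$,
\begin{equation}
\Prob\Bigl(\Bigl|\sum_t\phi_tY(t)\Bigr|>u\Bigr)\le2e^{-u^2/288N}.
\label{flat}
\end{equation}

\subsection{A Lyapunov function}

We use the energy known for symmetric memory and for analog neurons \cite{Cosnard88,Marcus89}, truncated so that it tolerates a residual.
Put $u_0=1$ if $\gamma<1$.
If $\gamma>1$, fix $u_0\ge1$ with $f(u_0)\ge A$ for all large $n$.
Let $R=u_0+1$, $\psi(u)=\max(-R,\min(R,u))$ and $\Psi(u)=\int_0^u\psi$.
Define $H$ on $[-1,1]$ by $H'(x)=\psi(f^{-1}(x)-x)$ and $\min H=0$.
Note that $H'$ is Lipschitz.
With $X(-m)=A\xi_1$, set
\[
L(t)=\sum_{d=0}^mH(X(t-d))+\Psi\Bigl(\sum_{d=0}^mX(t-d)\Bigr).
\]

Passing from $L(t-1)$ to $L(t)$ replaces $X(t-N)$ by $X(t)$ in the function $h_t(x)=H(x)+\Psi(x+U(t))$.
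Its derivative is $\psi(f^{-1}(x)-x)-\psi(-U(t)-x)$, so $h_t$ attains its minimum at the interior point $F(\mu_t)$.
Therefore
\begin{equation}
L(t)\le L(t-1)-D(t)+Ce(t)^2,\qquad D(t)=h_t(X(t-N))-\min h_t\ge0 .
\label{lyap}
\end{equation}
If $|U(t)|\le u_0$, then $h_t''\ge\min(1,m/m_c)$ almost everywhere, and hence
\begin{equation}
D(t)\ge c\bigl(X(t-N)-F(\mu_t)\bigr)^2 .
\label{diss}
\end{equation}

\subsection{Sequences shorter than the critical length}

For $\gamma<1$, balance gives $V(t)=-A\xi_t$ and $Y(t)=A\xi_t$ for all $t$.
The minima of $H$ are $\pm A$, so $L(0)\le CE_0$.

If $|U(t)|>1$, then $|F(\mu_t)|\ge f(1)\ge A+c$, which forces $H(X(t))+e(t)^2\ge c$.
Otherwise Eq.~(\ref{diss}) applies.
In either case,
\[
\bigl(X(t)-X(t-N)\bigr)^2\le C\bigl(D(t)+H(X(t))+e(t)^2\bigr).
\]
By Eq.~(\ref{lyap}), both $\sum_{t\le\tau}D(t)$ and $\max_{t\le\tau}L(t)$ are bounded by the right side of Eq.~(\ref{stable}).
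Moreover, $\sum_{t=1}^\tau H(X(t))\le(K+3)\max_{t\le\tau}L(t)$.
Adding the differences $X(t)-X(t-N)$ over successive cycles proves Eq.~(\ref{stable}).

\subsection{Sequences longer than the critical length}

For $\gamma>1$, the function $G(u)=u-f(u)$ has $c\le G'\le1$.
Since $V(t+1)=G(V(t))-Y(t-m)$, induction gives $|V(t)|\le u_0$ and $|Y(t)|\le f(u_0)$.

Put $Z=X-Y$ and $\Delta=U-V$, and write $f(U(t))-f(V(t))=\lambda_t\Delta(t)$ with $0\le\lambda_t\le1$.
Then
\begin{equation}
Z(t)=-\lambda_t\Delta(t)+e(t),\qquad
\Delta(t+1)=(1-\lambda_t)\Delta(t)+e(t)-Z(t-m).
\label{diff}
\end{equation}
As $V$ is bounded, $\lambda_t|\Delta(t)|\ge c|\psi(\Delta(t))|$.
Using $0\le\Psi''\le1$ and $\Psi(u)\ge|u\psi(u)|/2$, we obtain
\[
\Psi(\Delta(t+1))\le\Psi(\Delta(t))-c\,\psi(\Delta(t))^2+C\bigl(e(t)^2+Z(t-m)^2\bigr).
\]
We also have $|Z(t)|\le|\psi(\Delta(t))|+|e(t)|$.
Summation bounds $\sum_{t=1}^\tau Z(t)^2$ by the right side of Eq.~(\ref{stable}) plus $C\sum_{t=1}^{\tau-m}Z(t)^2$.
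A bounded number of iterations proves Eq.~(\ref{stable}).

For two exact solutions, Eq.~(\ref{diff}) holds with $e=0$, and shows that $|\Delta(t)|+\sum_{d=1}^m|Z(t-d)|$ does not increase.
This is the usual contraction of a monotone conservative scheme \cite{Crandall80}.
Exchanging two symbols of $\xi$ makes this quantity at most $6$ initially, and so changes $\sum_t\phi_tY(t)$ by at most $12$.
The same bound is evident for $\gamma<1$.
The sum has mean zero by the symmetry $\xi\to-\xi$.
Azuma's inequality for a random permutation now gives Eq.~(\ref{flat}) in both regions.

Finally, we prove the decay of $Y$ by Nash's argument \cite{Nash58}.
No constant in this argument depends on $K$.
Evaluate $L$ along $Y$, and put $l_k=\E L(kN)/N$.
Since $cx^2\le H(x)\le Cx^2$ and $|G(V(t))|\le C|Y(t)|$, the number $l_k$ is comparable to $\E N^{-1}\sum_{I_k}Y(t)^2$.
For $t\ge2$ we have $Y(t)-Y(t-N)=G(V(t))-G(V(t-1))$.
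Hence Eqs.~(\ref{lyap}) and (\ref{diss}) give
\[
L(t-1)-L(t)\ge c\bigl(Y(t)-Y(t-1)\bigr)^2 .
\]
For an integer $1\le b\le N$, divide $I_k$ into intervals $T$ of lengths between $b$ and $2b$.
Apply Eq.~(\ref{flat}) with $\phi=\pm1$ constant on each interval, and average the second moment over the signs.
This gives $\sum_T\E(\sum_{t\in T}Y(t))^2\le CN$.
The Poincar\'e inequality on each interval then yields
\[
l_k\le C_0/b+C_0b^2(l_{k-1}-l_k).
\]
As long as $l_k\ge2C_0/N$, the choice $b=\lceil2C_0/l_k\rceil$ gives $l_{k-1}-l_k\ge c\,l_k^3$.
Since $l_k$ is bounded and nonincreasing, this implies $l_k^{-2}-l_{k-1}^{-2}\ge c$.
Thus
\begin{equation}
\E\,\frac1N\sum_{t\in I_k}Y(t)^2\le C\bigl(k^{-1/2}+N^{-1}\bigr).
\label{decay}
\end{equation}

\section{Analysis of the microscopic dynamics}

Since $X$ and $Y$ are bounded, Eqs.~(\ref{main1}) and (\ref{main2}) follow from section III once we show that $m^{-1}\sum_{t\le KN}e(t)^2=o(1)$.
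We prove this by induction over blocks of $\ell=\lfloor\delta m\rfloor$ steps, where the constant $0<\delta\le1/2$ is chosen below.

\subsection{The induction hypothesis}

We regard sequences on $(-m,\tau]$, with $\tau\le(K+1)N$, as functions on the cyclic group $\mathbb Z_M$ by padding with zeros.
A hat denotes the unitary Fourier transform, and $|\cdot|$ the Euclidean norm.
For a set of frequencies $\Omega=-\Omega$, let $\Pi_\Omega$ be the corresponding projection.
For an array $y=(y_1,\dots,y_n)$ of sequences and $\nu=0,1,\dots$, put
\[
\|y\|^2=\frac1{nm}\sum_j|y_j|^2,\qquad
\kappa_\nu(y)=\max_{|\Omega|\le p_\nu}\|\Pi_\Omega y\|,\qquad
p_\nu=n^{0.3}(\log n)^{2\nu}.
\]
A single sequence is identified with the array of $n$ copies of it.
The seminorm $\kappa_\nu$ measures the activity carried by a small set of frequencies.

Let $P_dy=(y(t-d))_{1\le t\le\tau}$, and define the $\tau\times\tau$ matrices
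\[
\Gamma_l=\frac1n\sum_{j\ne l}(P_{d_{l,j}}x_j)(P_{d_{l,j}}x_j)^{\mathsf T}.
\]
Let $\mathcal N_\tau(\eta)$ be the event that $\sigma^2\Gamma_l\succeq3\eta^2I$ for all $l$, in the order of symmetric matrices.
On this event the Gaussian weights supply every neuron with a component that acts as white noise.

The hypothesis at time $\tau$ has three parts:
\begin{itemize}
\item[(a)] $\kappa_\nu(x1_{(-m,\tau]})=o(1)$ for every $\nu$;
\item[(b)] $\|e1_{[1,\tau]}\|=o(1)$;
\item[(c)] $\lim_{\eta\to0}\liminf_{n\to\infty}\Prob(\mathcal N_\tau(\eta))=1$.
\end{itemize}
By Eq.~(\ref{flat}), all Fourier coefficients of $Y1_B$ are $O(\log n)$ with probability tending to one, for any given interval $B$ of at most $m$ steps.
Hence
\begin{equation}
\kappa_\nu(Y1_B)=o(1).
\label{Yflat}
\end{equation}
Hoeffding's inequality gives the same bound for the independent initial fluctuations $x_j-Y$, simultaneously for all $j$.
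This proves (a) at $\tau=0$, where (b) and (c) are empty.

\subsection{Decoupling of a single neuron}

Let $\pi_i$ consist of the weights and delays of the lines entering $i$, the initial states of $i$, and an independent uniform variable reserved for later use.
In a fresh probability, all of $\pi_i$ is drawn anew, given $\xi$.
In Appendix A we prove the following substitute for independence.

{\it Let an event $\mathcal E$ be determined by $\pi_i$ and by $x_{-i}$ up to time $\tau$. If its fresh probability is at most $q$ for every $\xi$ and $x_{-i}$, then}
\begin{equation}
\Prob\bigl(\mathcal E\cap\mathcal N_\tau(\eta)\bigr)\le q\exp(C_\eta n^{1/4})+\exp(-c_\eta n^{1/2}).
\label{decouple}
\end{equation}
Thus, when (c) holds, events of fresh probability at most $\exp(-n^{0.3})$ may be excluded for all neurons at once.

Assume now (a), (b) and (c) at time $\tau_0$, and put $\tau=\tau_0+\ell$.
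In Appendix B we prove that (c) holds at time $\tau$.
It remains to extend (a) and (b) to the block $B=(\tau_0,\tau]$.

\subsection{Separation of strong and weak frequencies}

Weak frequencies average out so well that Eq.~(\ref{decouple}) applies to them.
The few strong frequencies will be controlled by a matrix norm.
Constants $C$ in the rest of this section do not depend on $\delta$, or on the parameters $\epsilon$ and $\nu$ below.

Put $x^0=x1_{(-m,\tau_0]}$ and $x^1=x1_B$.
For $j\ne i$ and $1\le d\le m$, let
\[
J^0_{i,j}(d)=n^{-1/2}\bigl(w_{i,j}1[d=d_{i,j}]+r/m\bigr),\qquad J^1_{i,j}(d)=J^0_{i,j}(d)\,1[d\le\ell].
\]
With convolution on $\mathbb Z_M$, define $u_i=\sum_{j\ne i}(J^0_{i,j}*x^0_j+J^1_{i,j}*x^1_j)$.
Then $v_i=\mu^{(i)}+u_i$ on $B$.

At each frequency, $J^0$ and $J^1$ act as matrices with independent centered entries, of variance at most $1/n$ and $\delta/n$ respectively.
A real $n\times n$ matrix with independent centered entries, of variance at most $v/n$ and modulus at most $b$, has norm exceeding $C\sqrt v+u$ with probability at most $2ne^{-cu^2/b^2}$ \cite{Bandeira16}.
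We apply this to real and imaginary parts after truncating the weights at $\log n$.
The probability that the truncation has any effect, and the change in the means, are smaller than every power of $1/n$.
Hence, with probability tending to one, at all frequencies
\begin{equation}
\|J^0\|_{\rm op}\le C,\qquad \|J^1\|_{\rm op}\le C\sqrt\delta .
\label{norm}
\end{equation}

Define the power spectrum and its level sets by
\[
S(\omega)=\frac1n\sum_j\bigl(|\hat x^0_j(\omega)|^2+|\hat x^1_j(\omega)|^2\bigr),\qquad
\Omega_\nu=\{\omega:S(\omega)>M/p_\nu\}.
\]
Since $\sum_\omega S(\omega)\le M$, we have $|\Omega_\nu|\le p_\nu$.
Fix $\nu_0$ and $0<\epsilon<1$.
There is a $\nu\in[\nu_0,\nu_0+\epsilon^{-4}]$ for which the sum of $S$ over $\Omega_{\nu+1}\setminus\Omega_\nu$ is at most $\epsilon^4M$.
This $\nu$ is random, but it has finitely many possible values, and the probabilistic estimates will hold for all of them.
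Put
\[
\beta=\kappa_\nu(x^0)+\sqrt\delta\,\kappa_\nu(x^1).
\]

Let $S^{(i)}$ be $S$ without the term $j=i$, and let $\Omega^{(i)}=\{S^{(i)}>M/p_{\nu+1}\}$.
For each value of $\nu$, this set depends only on $x_{-i}$.
As $0\le S-S^{(i)}\le M/n$, we have $\Omega_\nu\subset\Omega^{(i)}\subset\Omega_{\nu+1}$.
Split the input as
\[
u_i=b_i+b_i'+u_i^\perp,\qquad b_i=\Pi_{\Omega_\nu}u_i,\qquad b'_i=\Pi_{\Omega^{(i)}\setminus\Omega_\nu}u_i .
\]
Equation~(\ref{norm}) gives
\begin{equation}
\|b\|\le C\beta,\qquad\|b'\|\le C\epsilon^2 .
\label{strong}
\end{equation}

Let $s_i(t)$ be the fresh standard deviation of $u_i^\perp(t)$.
It differs from that of $u_i(t)$ by at most that of $(\Pi_{\Omega^{(i)}}u_i)(t)$.
By Parseval's identity, the fresh variances of the latter add up over $t$ to at most
\[
2m\bigl(\|\Pi_{\Omega_{\nu+1}}x^0\|^2+\delta\|\Pi_{\Omega_{\nu+1}}x^1\|^2\bigr)\le Cm(\beta^2+\epsilon^4).
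\]
By Eq.~(\ref{fresh}), the fresh standard deviation of $u_i(t)$, $t\in B$, differs from $1$ by at most $n^{-1}+(n^{-1}\sum_j\bar x_j(t)^2)^{1/2}$.
On $B$ we have $m\bar x=1_{[1,m]}*x^0+1_{[1,\ell]}*x^1$.
After division by $m$, the two Fourier multipliers are bounded by $1$ and $\delta$, and by $C/p_\nu$ outside the $p_\nu$ lowest frequencies.
Thus $\|\bar x1_B\|\le\beta+o(1)$, and
\begin{equation}
\|(s-1)1_B\|\le C(\beta+\epsilon^2)+o(1).
\label{sd}
\end{equation}

\subsection{Closing the induction}

Let $\chi$ be a smooth, odd, nondecreasing function that equals $\sgn$ outside $[-\epsilon,\epsilon]$ and has $\chi'\le2/\epsilon$.
Let $\mathcal V$ be the set of real sequences with at most $p_\nu$ nonzero Fourier coefficients.
Put $e^{(i)}(t)=n^{-1}\sum_{j\ne i}x_j(t)-F(\mu_t^{(i)})$, which lies within $2n^{-1/2}$ of $e(t)$.
The \emph{test sequences} for neuron $i$ are $e^{(i)}1_B/2$ and all $\phi\in\mathcal V$ with $|\phi|^2\le M$.

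In Appendix C we prove that, except with fresh probability $\exp(-n^{0.3})$,
\begin{equation}
\Bigl|\sum_{t\in B}\phi_t\Bigl[\varphi\bigl(\mu_t^{(i)}+b(t)+u_i^\perp(t)\bigr)-\E_g\,\varphi\bigl(\mu_t^{(i)}+b(t)+s_i(t)g\bigr)\Bigr]\Bigr|\le\epsilon m
\label{lln}
\end{equation}
for $\varphi=\chi$ and $\varphi=\chi^2$, for all test sequences $\phi$, and for all $b\in\mathcal V$ with $|b|\le n$.
Here $g$ is a standard Gaussian variable.
By Eq.~(\ref{decouple}) and (c), the true network satisfies Eq.~(\ref{lln}) for all $i$ with probability tending to one.
The uniformity allows us to substitute $b=b_i$.

On $B$, write $x_i-F(\mu)=y_i+y_i'$, where
\begin{align*}
y_i'&=\chi(v_i-b_i')-\E_g\chi(\mu^{(i)}+b_i+s_ig),\\
y_i&=[x_i-\chi(v_i)]+[\chi(v_i)-\chi(v_i-b_i')]+[\E_g\chi(\mu^{(i)}+b_i+s_ig)-F(\mu)],
\end{align*}
and set both to zero outside $B$.
We estimate the three brackets using Eqs.~(\ref{strong}) and (\ref{sd}).

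The square of the first bracket is at most $1-\chi^2(v_i)\le1-\chi^2(v_i-b_i')+4|b_i'|/\epsilon$ at each time.
We use Eq.~(\ref{lln}) with $\varphi=\chi^2$ and $\phi\equiv1$, together with the bound $\Prob(|z+sg|\le\epsilon)\le2\epsilon+4(s-1)^2$, valid for all $z$ and $s\ge0$.
The squared norm of the first bracket is then at most $C(\epsilon+\beta^2)+o(1)$.
The second bracket has norm at most $2\|b'\|/\epsilon\le C\epsilon$.
The third is bounded at each time by $C(|b_i(t)|+|s_i(t)-1|+\epsilon+n^{-1/2})$, by the total variation distance between Gaussian laws.
Altogether,
\[
\|y\|\le C(\beta+\sqrt\epsilon)+o(1).
\]

Equation~(\ref{lln}) with $\varphi=\chi$ gives $\kappa_\nu(y')\le\epsilon$ and $|e\cdot y_i'|\le(2\epsilon+o(1))m$.
Since $e1_B=n^{-1}\sum_i(y_i+y_i')$, we have $\|e1_B\|^2\le\|e1_B\|\,\|y\|+2\epsilon+o(1)$, so that
\begin{equation}
\|e1_B\|\le C(\beta+\sqrt\epsilon)+o(1).
\label{res}
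\end{equation}
By Eq.~(\ref{stable}) and (b) at time $\tau_0$, the same bound holds for $\|(X-Y)1_B\|$.
Now
\[
x^1=Y1_B+(X-Y)1_B-e1_B+y+y'.
\]
Using Eq.~(\ref{Yflat}) and (a) at time $\tau_0$, we conclude that
\[
\kappa_\nu(x^1)\le C_1\sqrt\delta\,\kappa_\nu(x^1)+C_1\sqrt\epsilon+o(1).
\]
The constant $C_1$ is independent of $\delta$, $\epsilon$, $\eta$ and the block, so we may fix $\delta$ in advance with $C_1\sqrt\delta\le1/2$.
Then $\kappa_{\nu_0}(x^1)\le\kappa_\nu(x^1)\le2C_1\sqrt\epsilon+o(1)$, and Eq.~(\ref{res}) gives $\|e1_B\|\le C\sqrt\epsilon+o(1)$.
As $\epsilon$ and $\nu_0$ are arbitrary, (a) and (b) hold at time $\tau$.

A bounded number of blocks covers $K$ cycles.
This proves Eqs.~(\ref{main1}) and (\ref{main2}).

\section{Discussion}

We have located the length at which a random sequence ceases to reverberate.
Below it, Eq.~(\ref{main1}) shows that one typical network reproduces all but a vanishing fraction of the $\binom N{N/2}$ balanced sequences, with a vanishing fraction of wrong signs.
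The mean activity thus carries about $m$ bits without any learning.
For $|\bar w|\ll\sigma_w$, the value $m_c$ agrees with the linear stability boundary of Ref.~\cite{Omi07}.
For strong inhibition it saturates at $\sqrt{2n/\pi}$, because the random assignment of delays then dominates the variance of the input.

The simulations of Ref.~\cite{Omi07} used $n=1000$, $m=6$ and $\sigma_w^2=0.09$.
The pattern drifted for $\bar w=-0.08$ and was stable for $\bar w=-0.12$.
The corresponding values of $m_c$ are $6.5$ and $9.4$.
Although our result is asymptotic, this suggests that the first network was close to its critical length.

Storage for all time is elementary at the cost of a logarithm, by the union bound familiar from associative memory \cite{McEliece87}.
If every neuron follows $\xi$ exactly, then $\sqrt n\,\xi_tv_i(t)$ is a sum of independent terms of mean $r/m$ and second moment $1$.
For $m\to\infty$, Chernoff's bound shows that it is negative with probability at most $\exp[-(1+o(1))r^2n/2m^2]$.
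There are $nN$ pairs $(i,t)$.
Hence $x_i(t)=\xi_t$ is an exact orbit with probability tending to one if $m\le(1-\epsilon)r\sqrt{n/(3\log n)}$.

At lengths of order $\sqrt n$, we have not determined the lifetime of a sequence beyond a fixed number of cycles.
Our proof also leaves out the cases $\gamma=1$, $m\gg\sqrt n$ and $\sigma_w=0$, as well as special sequences, such as the alternating one, whose power is concentrated at a few frequencies.

\section*{Appendix A}

We prove Eq.~(\ref{decouple}).
Integrating out independent rows along a prescribed trajectory is the device of Refs.~\cite{BenArous95,Dembo21}.
Here we use it to remove one neuron, and we take the necessary noise from the weights.
We condition on $\xi$, and constants may depend on $\eta$.

For $l\ne i$, let $\Gamma_l'$ be $\Gamma_l$ without the term $j=i$, which has norm $\tau/n\to0$.
The event $\mathcal N'$ that $\sigma^2\Gamma_l'\succeq2\eta^2I$ for all $l\ne i$ therefore contains $\mathcal N_\tau(\eta)$.

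Given the delays, the inputs computed from a prescribed array $x$ are
\[
v_l=\bar v_l+\zeta_l+\frac{w_{l,i}}{\sqrt n}P_{d_{l,i}}x_i,\qquad
\bar v_l=-\frac r{\sqrt n}\sum_{j\ne i,l}P_{d_{l,j}}x_j\qquad(l\ne i).
\]
The $\zeta_l$ are independent centered Gaussian vectors with covariances $\sigma^2\Gamma_l'$.
They are independent of the weights entering and leaving $i$.
An array with the given initial states is the actual trajectory exactly when the signs of all its inputs reproduce it.

On $\mathcal N'$, let $T_l$ be the lower triangular Cholesky factor of $\sigma^2\Gamma_l'-\eta^2I$.
Enlarge the probability space by drawing $(z_l,z_l')$ from the standard Gaussian law conditioned on $T_lz_l'+\eta z_l=\zeta_l$.
Let $\Phi\ge0$ be any function of $x$, $z$, $z'$, the delays, $\pi_i$ and the weights leaving $i$.
Then
\begin{equation}
\E[\Phi;\mathcal N']=\E'\sum_x\Phi\,1_{\mathcal N'}\prod_l1[\sgn\,v_l=x_l\text{ on }[1,\tau]].
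\label{sum}
\end{equation}
The sum runs over continuations of the initial states.
Under $\E'$ the vectors $z_l,z_l'$ are independent standard Gaussians, and $\zeta_l$ is replaced by $T_lz_l'+\eta z_l$.
Row $t$ of $T_l$ depends only on states before time $t$.
By induction on $t$, at most one $x$ contributes to the sum.
In particular, the law of $z$ restricted to $\mathcal N'$ is dominated by the standard Gaussian law.

In each term of Eq.~(\ref{sum}), change variables to
\[
o_l=z_l+\frac{w_{l,i}}{\eta\sqrt n}P_{d_{l,i}}x_i,
\]
and integrate out the lines leaving $i$.
With $y=x_i$, this produces the factor
\begin{equation}
\Lambda(y)=\prod_{l\ne i}\frac1m\sum_{d=1}^m\Theta(\theta_{l,d}),\qquad
\theta_{l,d}=\frac{o_l\cdot P_dy}{\eta\sqrt n},\qquad
\Theta(\theta)=\E_w\,e^{w\theta-w^2\alpha/2},
\label{Lambda}
\end{equation}
where $\alpha=\tau/(\eta^2n)$.
The other neurons now obey $x_l=\sgn(\bar v_l+T_lz_l'+\eta o_l)$, in which neuron $i$ does not appear.
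These equations again have at most one solution in $\mathcal N'$.
Hence, on $\mathcal N'$, the law of $(x_{-i},o,\pi_i)$ has density $\Lambda(y)$ with respect to a product measure.
One factor is the fresh law of $\pi_i$.
The other is a measure on $(x_{-i},o)$ whose $o$-marginal is dominated by the standard Gaussian law.

Let $O$ be the matrix with rows $o_l$, and let $\bar o=n^{-1/2}\sum_lo_l$.
Let $\mathcal G$ be the event
\begin{equation}
\|O^{\mathsf T}O/n-I\|_{\rm op}\le Cn^{-1/4},\qquad
\max_{|\phi|=1}\sum_l|o_l\cdot\phi|^3\le Cn,\qquad
|\bar o|+\max_l|o_l|\le Cn^{1/4}.
\label{good}
\end{equation}
For a standard Gaussian $(n-1)\times\tau$ matrix, the extreme singular values have expectations within $\sqrt\tau$ of $\sqrt{n-1}$, and the $\ell^2\to\ell^3$ norm has expectation at most $C(n^{1/3}+\sqrt\tau)$ by Chevet's inequality \cite{Vershynin18}.
Gaussian concentration thus gives Eq.~(\ref{good}) for $z$, except with probability $e^{-c\sqrt n}$.
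The matrix $o-z$ has Frobenius norm at most $Cn^{1/4}$, except with probability $e^{-cn}$.
Such a perturbation only changes the constants in Eq.~(\ref{good}).
Therefore $\Prob(\mathcal N'\setminus\mathcal G)\le e^{-c\sqrt n}$.

On $\mathcal G$, all $\theta_{l,d}$ are bounded for $|y(t)|\le1$.
With an overbar denoting the average over $d$, the logarithm of the $l$th factor in Eq.~(\ref{Lambda}) is
\[
-r\bar\theta_l-\frac{r^2}2\bar\theta_l^{\,2}+\frac12\bigl(\overline{\theta_l^2}-\alpha\bigr)+O\bigl(\overline{|\theta_l|^3}+\alpha^{3/2}\bigr).
\]
For $y(t)=\pm1$ we have $|P_dy|^2=\tau$.
By Eq.~(\ref{good}), the last two terms then add up over $l$ to $O(n^{1/4})$.
Put $\bar P=m^{-1}\sum_dP_d$ and $Q=-r\bar P/\eta$, and note that $\|\bar P\|_F^2=\tau/m\le C$.
Since $|y|^2\le M$, we obtain, with $\varepsilon=n^{-1/4}$,
\begin{align*}
\log\Lambda(y)&\le\bar o\cdot Qy-\tfrac12|Qy|^2-\tfrac12\varepsilon|y|^2+Cn^{1/4}\\
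&\le\tfrac12\,\bar o\cdot Q(Q^{\mathsf T}Q+\varepsilon I)^{-1}Q^{\mathsf T}\bar o+Cn^{1/4}.
\end{align*}
The last bound does not depend on $y$.
For standard Gaussian $o$, the exponential of its quadratic term has expectation at most
\[
\det(I+QQ^{\mathsf T}/\varepsilon)^{1/2}\le\exp\bigl(\|Q\|_F^2/2\varepsilon\bigr)\le\exp(Cn^{1/4}).
\]
Integrating first over $\pi_i$ and then over $(x_{-i},o)$ proves Eq.~(\ref{decouple}).

\section*{Appendix B}

We prove (c) at time $\tau=\tau_0+\ell$ from the hypothesis at time $\tau_0$.
The idea is that each trajectory remains random in every direction, on average over shifts, even when all other trajectories are known.
Fix $\epsilon>0$, and choose $\eta$ with $\Prob(\mathcal N_{\tau_0}(\eta))\ge1-\epsilon/2$ for large $n$.
Constants may now depend on $\epsilon$ and $\eta$.
We use the construction of Appendix A up to time $\tau_0$.
If $\tau_0=0$, we simply take $\Lambda=1$ and omit the conditioning on inputs.

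First we bound the derivatives of $\log\Lambda$ on the solid cube $|y(t)|\le1$, on the event $\mathcal G$.
The Hessian is
\[
\frac1{\eta^2m}\sum_dP_d^{\mathsf T}Q_dP_d-\frac1{\eta^2m^2}\sum_{d,d'}P_d^{\mathsf T}Q_{d,d'}P_{d'} .
\]
Each of $Q_d$ and $Q_{d,d'}$ has the form $n^{-1}\sum_lq_lo_lo_l^{\mathsf T}$.
The coefficient $q_l$ is $\Theta''(\theta_{l,d})/\bar\Theta_l$ or $\Theta'(\theta_{l,d})\Theta'(\theta_{l,d'})/\bar\Theta_l^2$ respectively, where $\bar\Theta_l$ is the $l$th factor of $\Lambda$.
Let $q$ be its value at $y=0$, which does not depend on $l,d,d'$.
As $\sum_l\theta_{l,d}^2\le CM$ for each $d$, we have $\sum_l(q_l-q)^2\le CM$.
Bounding the matrix $((o_l\cdot o_{l'})^2)_{l,l'}$ by its largest row sum gives
\[
\Bigl\|\sum_l(q_l-q)o_lo_l^{\mathsf T}\Bigr\|_F^2\le CM\max_l|Oo_l|^2\le Cn^2 .
\]
Also $\|O^{\mathsf T}O/n-I\|_F\le C$, the matrix $P_d^{\mathsf T}P_d$ is diagonal, and $\|\bar P^{\mathsf T}\bar P\|_F\le C$.
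The Hessian is therefore a bounded diagonal matrix plus a matrix of bounded Frobenius norm.

The gradient at $0$ is a bounded multiple of $\bar P^{\mathsf T}\bar o$, so the gradient has norm at most $C\sqrt M$ throughout the cube.
Every third partial derivative is at most $Cn^{-3/2}\max_t\sum_l|o_l(t)|^3\le Cn^{-1/2}$ in modulus.
Let $D_t$ denote half the difference between the values at $y(t)=1$ and $y(t)=-1$.
At a vertex, $D_t\log\Lambda$ is within $C$ of the corresponding derivative, and $D_sD_t\log\Lambda$ is within $Cn^{-1/2}$ of the mixed derivative for $s\ne t$.
Hence, at every vertex,
\begin{equation}
\sum_t(D_t\log\Lambda)^2\le CM,\qquad\sum_{s\ne t}(D_sD_t\log\Lambda)^2\le C .
\label{discrete}
\end{equation}

Next we describe the conditional law of $y=x_i$ on $(-m,\tau_0]$.
Suppose that $\sigma^2\Gamma_i\succeq2\eta^2I$.
Given $x_{-i}$ and the delays entering $i$, the fresh input is Gaussian.
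Using the spare variable in $\pi_i$, we split it as $v_i=v^0+\eta z_i$, where under the fresh law $z_i$ is standard Gaussian and independent of $v^0$.

In the true network, $v^0$ is bounded at most times, for three reasons.
By (b), Eq.~(\ref{stable}) and $|Y|\le1-c$, we have $|\mu_t|\le C$ for all but $o(m)$ times $t\le\tau_0$.
By Eq.~(\ref{norm}), the average of $|v_i-\mu^{(i)}|^2$ over $i$ is at most $CM$, so $|v_i-\mu^{(i)}|^2/M$ is bounded in probability by symmetry among the neurons.
Finally, $|z_i|^2>4M$ has fresh probability at most $e^{-cM}$, and is excluded by Eq.~(\ref{decouple}).
Consequently, for a large constant $C_2$, the following event $\mathcal A_i$ has probability at least $1-\epsilon$: the events $\mathcal N'$ and $\mathcal G$ occur, $\sigma^2\Gamma_i\succeq2\eta^2I$, and $|v^0(t)|\le C_2$ for all but $m/8$ times.

Condition on $\xi$, $x_{-i}$, $o$, the delays entering $i$, $v^0$ and the occurrence of $\mathcal A_i$.
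Write $\E_*$ for the resulting expectation.
By Appendix A, $y$ has a product law weighted by $\Lambda(y)$.
The factors have means $A\xi_t$ for $t\le0$ and $F(v^0(t)/\eta)$ for $t\ge1$.
Writing these means as $\tanh\vartheta_t$, the mean of $y(t)$ given the other coordinates is
\[
\tilde y_t=\tanh(\vartheta_t+D_t\log\Lambda).
\]
By Eq.~(\ref{discrete}), for every $y$ we have $1-\tilde y_t^2\ge c$ at all but $m/4$ times.

We now use a Cram\'er--Rao argument.
Put $\rho_t=y(t)-\tilde y_t$ and $\gamma_t=\E_*(1-\tilde y_t^2)$.
Then $\E_*y(s)\rho_t=\gamma_t1[s=t]$.
For $s\ne t$,
\[
|\E_*\rho_s\rho_t|=|\E_*(1-\tilde y_s^2)D_s\tilde y_t|\le\E_*|D_sD_t\log\Lambda| .
\]
Thus $\|\E_*\rho\rho^{\mathsf T}\|_{\rm op}\le C$ by Eq.~(\ref{discrete}).
The Cauchy--Schwarz inequality gives, for every unit vector $\phi$,
\begin{equation}
\E_*(\phi\cdot y)^2\ge c\Bigl(\sum_t\phi_t^2\gamma_t\Bigr)^2 .
\label{CR}
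\end{equation}

From now on $P_d$ and $\Gamma_l$ refer to the longer interval $[1,\tau]$.
Since $\ell\le m/2$, the matrix
\[
W_i=\frac1{nm}\sum_{m/2<d\le m}(P_dx_i)(P_dx_i)^{\mathsf T}
\]
involves only times up to $\tau_0$.
For each $1\le t\le\tau$ we have $\sum_{d>m/2}\gamma_{t-d}\ge cm$.
Applying Eq.~(\ref{CR}) to $P_d^{\mathsf T}\phi$, and then Jensen's inequality in $d$, gives $\E_*W_i\succeq(c_2/n)I$ for some $c_2>0$.
If $\mathcal F_i$ is generated by $\xi$ and by $x_1,\dots,x_i$ up to time $\tau_0$, it follows that
\[
\E[W_i\mid\mathcal F_{i-1}]\succeq\frac{c_2}n\,\Prob(\mathcal A_i\mid\mathcal F_{i-1})\,I .
\]
By Markov's inequality, these conditional expectations add up to at least $(c_2/2)I$ with probability at least $1-2\epsilon$.

We use the matrix Chernoff bound for adapted sequences \cite{Tropp11}.
For positive semidefinite $\tau\times\tau$ matrices of norm at most $b$, the probability that their conditional expectations add up to at least $\lambda I$, while their sum is not at least $\lambda I/2$, is at most $\tau e^{-\lambda/8b}$.
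Here $b=M/n=O(n^{-1/2})$.
Thus $\sum_jW_j\succeq(c_2/4)I$, and hence $\sum_{j\ne l}W_j\succeq(c_2/5)I$ for all $l$, with probability at least $1-2\epsilon-o(1)$.

Finally, let $\tilde\Gamma_l\preceq\Gamma_l$ be the sum of the terms with $d_{l,j}>m/2$.
It is determined by $\pi_l$ and by $x_{-l}$ up to time $\tau_0$.
Its fresh mean is $\sum_{j\ne l}W_j$.
By the same Chernoff bound, the event that this mean is at least $(c_2/5)I$ while $\tilde\Gamma_l$ is not at least $(c_2/10)I$ has fresh probability at most $e^{-c\sqrt n}$.
Equation~(\ref{decouple}) at time $\tau_0$ excludes it for all $l$.
Therefore all $\Gamma_l\succeq(c_2/10)I$ with probability at least $1-3\epsilon-o(1)$, which proves (c).

\section*{Appendix C}

We prove Eq.~(\ref{lln}).
All probabilities are fresh, and constants may depend on $\epsilon$.
We have $u_i^\perp=\sum_{j\ne i}\zeta_j$, where $\zeta_j$ now denotes the contribution of the line from $j$.
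These vectors are independent and centered, with $|\zeta_j|\le Cn^{-1/4}(1+|w_{i,j}|)$.

For any sequence $\phi$, extend the average over each delay to a sum over all shifts in $\mathbb Z_M$.
Parseval's identity gives
\[
\sum_j\E(\phi\cdot\zeta_j)^2\le\frac{2M}m\sum_{\omega\notin\Omega^{(i)}}|\hat\phi(\omega)|^2S^{(i)}(\omega)\le C\lambda|\phi|^2,\qquad\lambda=\frac M{p_{\nu+1}}.
\]

Fix $\varphi$, $b$, and $\phi$ with $|\phi|^2\le M$, and put $\Xi=\sum_{t\in B}\phi_t\varphi(\mu_t^{(i)}+b(t)+u_i^\perp(t))$.
By Lindeberg's replacement, the error in replacing $u_i^\perp(t)$ by $s_i(t)g$ in $\E\varphi$ is at most $\min(2,C\sum_j\E|\zeta_j(t)|^3)$.
The squares of these errors add up over $t$ to at most $C\sum_j\E|\zeta_j|^3\le Cn^{1/4}$.
Hence $\E\Xi$ differs from its Gaussian counterpart by at most $C\sqrt M\,n^{1/8}=o(m)$.

Let $\Xi_j$ be $\Xi$ with $\zeta_j$ replaced by an independent copy, and let $\E_j$ average over that copy.
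The gradient of $\Xi$ with respect to $u_i^\perp$ has norm at most $C\sqrt M$, and its Hessian is diagonal with entries at most $C\sqrt M$.
Taylor's formula gives
\[
\mathcal S=\sum_j\E_j(\Xi-\Xi_j)^2\le CM\Bigl(\Bigl\|\sum_j\zeta_j\zeta_j^{\mathsf T}\Bigr\|_{\rm op}+\lambda+\frac1n\sum_j(1+w_{i,j}^4)\Bigr).
\]

We use two moment inequalities.
The first is $\|\Xi-\E\Xi\|_{L^{2q}}\le C\sqrt q\,\|\mathcal S\|_{L^q}^{1/2}$ for $q\ge1$, valid for any function of independent variables \cite{Boucheron05}.
The second states that independent positive semidefinite $M\times M$ matrices $B_j$ satisfy
\[
\Bigl\|\,\bigl\|\textstyle\sum_jB_j\bigr\|_{\rm op}\Bigr\|_{L^q}\le C\bigl\|\textstyle\sum_j\E B_j\bigr\|_{\rm op}+Cq\,\bigl\|\max_j\|B_j\|_{\rm op}\bigr\|_{L^q}
\]
for $q\ge2\log M$ \cite{Chen12}.
Take $2\log n\le q\le p_{\nu+1}$ and $B_j=\zeta_j\zeta_j^{\mathsf T}$.
The right side is at most $C(\lambda+q^2n^{-1/2})\le C\lambda$, since up to logarithms $q^2n^{-1/2}\le n^{0.1}$ and $\lambda=n^{0.2}$.
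Gaussian concentration of the $\ell^4$ norm gives $\|n^{-1}\sum_jw_{i,j}^4\|_{L^q}\le C(1+q^2/n)\le C$.
Therefore
\[
\|\Xi-\E\Xi\|_{L^{2q}}\le CM\sqrt{q/p_{\nu+1}} .
\]
Choosing $q$ to be a small multiple of $p_{\nu+1}$ yields $\Prob(|\Xi-\E\Xi|>\epsilon m/2)\le e^{-cp_{\nu+1}}$.

Given $x_{-i}$, the admissible pairs $(b,\phi)$ have an $n^{-1}$-net with at most $\exp(Cp_\nu\log n)$ points, counting the choices of frequencies.
The left side of Eq.~(\ref{lln}) is $C\sqrt M$-Lipschitz in $(b,\phi)$.
Since $p_{\nu+1}=p_\nu\log^2n$, a union bound over the net proves Eq.~(\ref{lln}) with the stated probability.

\end{document}
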